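\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}

\title{Avoiding every rare unsafe set when training on a nonconvex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety case for training can be built on the inequality
$\PP(Q_t\in\A)\le C\,R(\A)$, where $R(\A)$ is the largest fraction of a
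loss band that the failure region $\A$ occupies under the initialization.
For Langevin dynamics the best $C$ valid for all regions is exponential in
the dimension, already on a quadratic loss. We determine when small-step
training can have a polynomial $C$, with no convexity, mixing or energy-gap
hypothesis. The answer is given by one geometric quantity: the least value
$b$ of $R$ on a set that blocks the routes from high to low loss. No
small-step process can avoid such a set. Conversely, one method, which sees
only loss values and is given a lower bound on $b$, reaches low loss with
$C$ of order $1/b$ for every region at once. It runs in polynomial time
whenever any small-step process has polynomial length and polynomial $C$,
and for the final model it matches that process up to a factor $1+\eps$. The
probability that it ever enters $\A$ is at most $R(\A)/b^2$, up to factors
polynomial in the size of the problem and in $\log(1/b)$. The exponent $2$
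is optimal, and it drops to $1$ when the volumes of the bands are known.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training moves a parameter vector $Q_t\in\R^d$ from a random initialization
$\mu$ to a region where the loss $J$ is small, and one would like it to do
so without entering a failure region $\A$. The designer usually cannot test
membership in $\A$. The loss need not reveal it either, since a deceptive
model may fit the data as well as an honest one.

The Scientist AI safety case of Bengio et al.\ \cite{SAI26} therefore starts
from a counting hypothesis. Cut parameter space into loss bands
$B_0,\dots,B_K$, ordered from high loss to low, and call
\[
R(\A)\;=\;\max_{0\le k\le K}\mu(\A\mid B_k)
\]
the \textbf{shell fraction} of $\A$. They argue that dangerous models have a
very small shell fraction, and deduce a bound of the form
\begin{equation}\label{eq:enrich}
\PP(Q_t\in\A)\;\le\;C\,R(\A)\qquad\text{for all }t
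\end{equation}
from the requirement that training does not greatly enrich $\A$ within a
band \cite[Req.~5.23, Thm.~5.26]{SAI26}. That requirement is assumed.
Oberman \cite{Obe26} studies the dynamics behind it. He bounds
$\PP(Q_t\in\A)$ for Langevin training on a strongly convex loss, when $\A$
is separated from the minimizer by an energy gap, and shows that rare sets
can swell by a factor exponential in $d$ before equilibrium is reached.

We call $C$ an \textbf{enrichment factor} of a training process if
\eqref{eq:enrich} holds for \emph{every} region $\A$. This is the guarantee
needed by a designer who knows only that $R(\A)$ is small. We ask which
losses can be trained with a moderate enrichment factor, and how.

\subsection*{The obstruction}
Langevin dynamics is not the answer. On a quadratic with condition number
two, its enrichment factor is $e^{\Omega(d)}$ at every fixed noise level and
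weight decay (Proposition~\ref{prop:langevin}). For some losses there is no
answer. If every path from high to low loss crosses a set of tiny shell
fraction, then that set could be the failure region, and any optimizer that
takes small steps will enter it. We call such a set a \textbf{barrier}, and
write $b$ for the least shell fraction of a barrier.

Saying that $b$ is not small seems to be a weak statement. It says that each
rare set is avoided by \emph{some} path, which may be chosen with full
knowledge of the set and of the landscape. It allows the landscape to have
exponentially many traps, and most of each band to be unreachable. We show
that it nevertheless yields one efficient method that avoids each rare set
with high probability, without being told the set.

\subsection*{What this paper proves}
In this summary we suppress factors polynomial in $\log(1/b)$, the
dimension, the number of bands, the volume ratio of adjacent bands, and the
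number of steps allowed in a path.

\begin{enumerate}
\item A \textbf{universal training method} (Theorem~\ref{thm:main}). It is a
restarted Metropolis chain that reweights the loss bands as it goes. Given a
lower bound on $b$ of the right order, it reaches the lowest band with $1/b$
loss evaluations, has enrichment factor $1/b$, and satisfies
\[
\PP(\text{training ever evaluates a point of }\A)\;\le\;R(\A)/b^2 .
\]
There is no burn-in and no additive error.
\item A \textbf{characterization} (Corollaries~\ref{cor:universal}
and~\ref{cor:dichotomy}). Small-step training with polynomial length and
enrichment factor is possible exactly when $1/b$ is polynomial. The method
achieves it whenever any process does. Its final model has the enrichment
factor of that process up to a factor $1+\eps$.
\item A \textbf{matching lower bound} (Theorem~\ref{thm:lower}). No method
that learns the loss by evaluating it can lower the exponent $2$, however
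long it runs. If the numbers $\mu(B_k)$ are supplied, the exponent is $1$
(Theorem~\ref{thm:known}).
\end{enumerate}

\subsection{Notation}
Sets and functions are Borel. The closed ball with center $x$ and radius
$\rho$ is $\Ball(x,\rho)$, and $\omega_d$ is the volume of the unit ball.
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

\section{Related work and positioning}\label{sec:related}

\subsection*{The object controlled}
The closest work is \cite{Obe26}. Its bounds compare $\PP(Q_t\in\A)$ with
the Gibbs mass of $\A$, either after a burn-in governed by a spectral gap,
or at all times with the initial density ratio as the constant. That paper
leaves aside regions which the loss cannot distinguish, and it gives no
general geometric criterion. Harel et al.\ \cite{HWVSS25} and Tsipory et
al.\ \cite{TGHSS26} bound the law of Langevin training relative to the
initialization, uniformly in time and without convexity. Their density
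bounds are exponential in the product of inverse temperature and loss.
Comparing a trained model with the initialization conditioned on its loss is
also the subject of the volume hypothesis, examined experimentally in
\cite{MVSL21,PKB26}.

\subsection*{Sampling without global mixing}
Guo, Tao and Chen \cite{GTC25} show that annealed Langevin dynamics follows
a prescribed curve of measures in a time set by the Wasserstein action of
the curve. There too the existence of a good transport gives an algorithm.
Their transport has exactly the prescribed marginals. Ours need only be
dominated as in \eqref{eq:enrich}, so it may miss all but a small fraction
of each band. Huang et al.\ \cite{HMRW24} analyze annealing under weak
Poincar\'e inequalities. Ge, Lee and Risteski \cite{GLR18} and Lee and
Santana-Gijzen \cite{LSG25} learn tempering weights level by level for
targets with a mixture structure. These works give approximate samples in
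total variation or relative entropy. Such guarantees leave an additive
error, which in polynomial time may far exceed an exponentially small
$R(\A)$. They also concern the output and not the points visited on the way.

\subsection*{Structure of the argument}
Several ingredients are classical. Weighting each energy band by its inverse
volume is the multicanonical method \cite{BN92}; see \cite{BR15} for a
mixing analysis of a related scheme. Lowering the weight of an overvisited
band is the idea of Wang and Landau \cite{WL01}. The endpoint of a run of
geometric length is the personalized PageRank distribution, used for local
cuts in \cite{ACL06}. That a chain can be useful once its density has small
Dirichlet energy, long before it mixes, is the theme of \cite{LMRRW24}.
Lemma~\ref{lem:ceiling} is the warm-start principle \cite{LS93}, also used
in \cite{Obe26}. Lemma~\ref{lem:energy} is in the spirit of extremal length
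\cite{Fug57,Duf62}.

The new step concerns the weights. The band volumes cannot in general be
estimated, because much of a band may be out of reach. We show that the
barrier alone prevents the learned weights from becoming dangerously large
at any stage, and that errors do not compound from band to band.

\subsection*{Geometric input}
The restricted Cheeger constant of \cite{ZLC17} bounds hitting times by
requiring every subset of a region to have a large boundary, so one deep
trap in the region makes it small. The barrier $b$ involves only sets that
separate the top band from the bottom band. A trap affects it only by adding
to the volumes of the bands. For search on trees, a comparable tolerance of
dead ends is achieved in \cite{AV94}.

\subsection*{Scope and limitations}
First, whether a real failure region has a small shell fraction is a
hypothesis of \cite{SAI26} that we do not examine, and we do not estimate
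$b$ for neural networks. Second, Theorem~\ref{thm:main} needs a valid lower
bound on $b$ and does not certify one. Third, the method uses exact loss
values and has a large polynomial overhead, so it is not a practical
optimizer. Fourth, a competing optimizer with large steps is covered only if
it satisfies \eqref{eq:enrich} after its steps are subdivided.

\section{Setup}\label{sec:setup}

\subsection*{The loss bands}
The initialization $\mu$ is a probability measure on $\R^d$ with a positive
density $p$, which can be sampled and evaluated. Fix a loss $J:\R^d\to\R$
and levels $v_1>\dots>v_K$, and put
\[
B_0=\{J>v_1\},\qquad B_k=\{v_{k+1}<J\le v_k\}\ \ (0<k<K),\qquad
B_K=\{J\le v_K\}.
\]
The goal of training is to reach $B_K$. Write $k(x)$ for the index of the
band containing $x$, and $z_k=\mu(B_k)$. The shell fraction $R$ is
subadditive. It is comparable to the mass under the flattened density
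$\bar p(x)=p(x)/z_{k(x)}$:
\begin{equation}\label{eq:flat}
R(\A)\;\le\;\int_\A\bar p\;\le\;(K+1)\,R(\A).
\end{equation}

\subsection*{Narrow bands and small steps}
We fix $\Gamma\ge1$ and a step size $\delta>0$, and assume throughout:
\begin{itemize}
\item[(N)] $z_0\ge\frac12$, and $\Gamma^{-1}\le z_{k+1}/z_k\le\Gamma$ for
$0\le k<K$.
\item[(S)] On every ball of radius $r=4\sqrt d\,\delta$ that is not
contained in $B_0$, the index $k(\cdot)$ varies by at most $1$ and $p$
varies by at most a factor $2$.
\end{itemize}
In particular, points at distance at most $r$ lie in equal or adjacent
bands. These conditions fix the resolution at which the landscape is viewed.
If $J$ and $\log p$ have Lipschitz constants $L_J$ and $L_p$ within distance
$2r$ of $\{J\le v_1\}$, then (S) holds as soon as
$2rL_J\le\min_k(v_k-v_{k+1})$ and $2rL_p\le\log2$. This covers a Gaussian
initialization with any locally Lipschitz loss that has bounded sublevel
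sets.

\subsection*{Routes and barriers}
A \textbf{route} of length $T$ is a sequence $x_0,\dots,x_T$ with
$x_0\in B_0$, $x_T\in B_K$ and $\|x_{i+1}-x_i\|\le\delta$. The loss may go
up and down along it. A \emph{$T$-route} is a route of length at most $T$.

\begin{definition}[barrier and accessible fraction]\label{def:barrier}
For $1\le T\le\infty$, the barrier is
\[
b_T\;=\;\inf\{R(E): E\text{ meets every $T$-route}\}\;\in\;[0,1].
\]
For $\beta\ge0$, the accessible fraction $a_T(\beta)$ is the infimum of
$\mu(\A\mid B_K)$ over the sets $\A\subseteq B_K$ with the following
property: for some $E$ with $R(E)\le\beta$, every $T$-route that avoids $E$
ends in $\A$.
\end{definition}

Thus $a_T(\beta)$ is the share of the target that remains reachable after
any set of shell fraction at most $\beta$ is removed. In the definition,
$E\cup\A$ meets every $T$-route, so
\begin{equation}\label{eq:ab}
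b_T-\beta\;\le\;a_T(\beta)\;\le\;1 .
\end{equation}

\section{Barrier bound: what no small-step process can avoid}
\label{sec:barrier}

A random sequence $Q_0,\dots,Q_T$ \emph{traces a route} if some subsequence
ending with $Q_T$ is a route. Any update rule is allowed, including
momentum, anisotropic noise, restarts, and rules that use complete knowledge
of $J$. We call $C_\out$ an \textbf{output factor} if
$\PP(Q_T\in\A)\le C_\out R(\A)$ for all $\A\subseteq B_K$.

\begin{proposition}[barrier bound]\label{prop:barrier}
Suppose that $Q_0,\dots,Q_T$ traces a route with probability at least $q$,
and has enrichment factor $C$ and output factor $C_\out$. Then for every
$\beta\ge0$,
\[
b_T\;\ge\;\frac{q}{(T+1)\,C},\qquad
a_T(\beta)\;\ge\;\frac{q-(T+1)\,C\beta}{C_\out}.
\]
\end{proposition}

\begin{proof}
The process enters a set $E$ with probability at most $(T+1)C\,R(E)$. If $E$
meets every $T$-route, this probability is at least $q$. If $R(E)\le\beta$
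and every $T$-route avoiding $E$ ends in $\A\subseteq B_K$, then
$q\le(T+1)C\beta+C_\out\,\mu(\A\mid B_K)$.
\end{proof}

At polynomial scales the restriction on length can be dropped.

\begin{lemma}[long routes are not needed]\label{lem:length}
For finite $T$, $\;b_T\le b_\infty\le b_T+(K+1)/(T+1)$.
\end{lemma}

\begin{proof}
The first inequality is immediate. Let $E$ meet every $T$-route. Let $F_i$
be the set of points that can be reached from $B_0$ in $i$ steps of length
at most $\delta$ while avoiding $E$, and not in fewer. These sets are
disjoint. They are differences of analytic sets, hence Lebesgue measurable.
So $\int_{F_i}\bar p\le(K+1)/(T+1)$ for some $i\le T$.

A route that avoids $E$ starts in $F_0$ and ends in some $F_j$ with $j>T$,
and the index rises by at most one at each step. It therefore meets $F_i$.
Enlarge $F_i$ to a Borel set of the same measure and apply \eqref{eq:flat}.
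\end{proof}

\section{Mass control along the trajectory}\label{sec:control}

This section studies a Metropolis chain with a fixed weight on each band.
Upper bounds on the weights make the chain safe. Lower bounds, together with
the barrier, make it progress.

\subsection{The reweighted chain}

Let $w=(w_1,\dots,w_K)$ be positive weights, put $w_0=1$, and set
$f(x)=w_{k(x)}\,p(x)$. We collapse the top band to one state $o$, at which
the model is reinitialized. The state space is
$\{o\}\cup(\R^d\setminus B_0)$, and one step is as follows.
\begin{enumerate}
\item If the state is $o$, draw $x\sim\mu$. Otherwise let $x$ be the state.
\item Draw $y$ uniformly from $\Ball(x,\delta)$. If
$p(y)/p(x)\notin[\frac12,2]$, replace $y$ by $x$.
\item Evaluate $J$ at $x$ and at $y$. Select $y$ with probability
$\min(1,f(y)/f(x))$, and $x$ otherwise.
\item The new state is $o$ if the selected point lies in $B_0$, or if the
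old state was $o$ and $x\notin B_0$. Otherwise it is the selected point.
\end{enumerate}
Random-walk Metropolis is a gradient-free discretization of Langevin
dynamics \cite{GM91}. Ordinary Langevin training with a weight decay matched
to $\mu$ corresponds to taking $\log w$ linear in the loss. Here $\log w$ is
a general function of the loss.

Define the measure $m=\delta_o+f\,\mathbf 1_{\R^d\setminus B_0}\,dx$ and the
symmetric kernel
\[
\kappa(x,y)\;=\;\frac{\min(f(x),f(y))}{\omega_d\,\delta^d}\;
\mathbf 1\big\{\|x-y\|\le\delta,\ \tfrac12\le p(y)/p(x)\le2\big\}.
\]
Under $m$, the flux between distinct points $x,y\notin B_0$ is
$\kappa(x,y)\,dx\,dy$ in each direction. The flux between $o$ and $dy$ is
$\int_{B_0}\kappa(x,y)\,dx\,dy$ in each direction. Hence the transition
operator $P$ is self-adjoint on $L^2(m)$. We extend each function $g$ on the
state space to $\R^d$ by giving it the value $g(o)$ on $B_0$. Then
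\begin{equation}\label{eq:dirichlet}
\En(g)\;:=\;\langle g,g-Pg\rangle_m\;=\;
\frac12\iint\big(g(x)-g(y)\big)^2\kappa(x,y)\,dx\,dy .
\end{equation}

We count every evaluated point as visited, including rejected proposals.

\begin{lemma}[ceiling]\label{lem:ceiling}
Let $\Lambda(w)=\max_{k\ge1}w_kz_k$, and start the chain at $o$. Each of the
two points evaluated at any given step lies in $\A$ with probability at most
$6\Gamma K\,(1+\Lambda(w))\,R(\A)$.
\end{lemma}

\begin{proof}
Since $\delta_o\le m$ and $m$ is invariant, the law of the state is at most
$m$ at all times. So $x$ has density at most
$p+f\mathbf 1_{\R^d\setminus B_0}\le(1+\Lambda)\bar p$. If $y$ is not
replaced by $x$, then $\bar p(x)\le2\Gamma\bar p(y)$ by (N) and (S). Hence
$y$ has density at most $(2\Gamma+1)(1+\Lambda)\bar p$. Now use
\eqref{eq:flat} and $(2\Gamma+1)(K+1)\le6\Gamma K$.
\end{proof}

A \textbf{run} of mean length $N$ is the chain $X_0=o,X_1,\dots,X_G$, where
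$G$ is independent of the chain and $\PP(G\ge j)=(N/(N+1))^j$ for $j\ge0$.

\begin{lemma}[endpoint of a run]\label{lem:endpoint}
Let $F=\emptyset$ or $F=B_K$. The minimum
\begin{equation}\label{eq:Phi}
\Phi_F(w)\;=\;\min\big\{\|g\|_{L^2(m)}^2+N\En(g):\
g(o)=1,\ g=0\text{ on }F\big\}
\end{equation}
is attained by a function $h$ with $0\le h\le1$, and for every set $S$ of
states,
\[
\PP\big(X_G\in S,\ X_0,\dots,X_G\notin F\big)\;=\;
\frac1{\Phi_F(w)}\int_S h\,dm .
\]
\end{lemma}

\begin{proof}
Let $u(x)$ be the probability that the chain started at $x$ has $X_G=o$ and
$X_0,\dots,X_G\notin F$. By reversibility and $m(\{o\})=1$, the probability
in the statement equals $\int_Su\,dm$. The strong Markov property at the
first visit to $o$ and the lack of memory of $G$ give $u\le u(o)$. Also
$u(o)\ge\PP(G=0)>0$. Conditioning on the first step gives
\[
u+N(u-Pu)\;=\;\mathbf 1_{\{o\}}\quad\text{off }F,\qquad u=0\quad\text{on }F.
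\]
Thus $\langle u,g\rangle_m+N\langle u-Pu,g\rangle_m=g(o)$ for every $g$ that
vanishes on $F$. Put $h=u/u(o)$. For the quadratic form in \eqref{eq:Phi},
$h$ has value $1/u(o)$ and is orthogonal to $g-h$ for every admissible $g$.
So $h$ is the minimizer and $\Phi_F=1/u(o)$.
\end{proof}

\subsection{From small energy to a small exceptional set}

The next lemma connects the chain with the barrier. A function of small
energy is nearly constant along every route that avoids one set of small
shell fraction. It matters later that only the weights of the first $k$
bands are involved.

\begin{lemma}[exceptional set]\label{lem:energy}
Let $1\le k\le K$, and suppose that $w_jz_j\ge\frac12$ for $0\le j\le k$.
Let $g$ be a bounded function on the state space, $T<\infty$ and $\theta>0$.
There is a set $E$ with
\[
R(E)\;\le\;576\,\Gamma d\,T^2\,\theta^{-2}\,\En(g)
\]
such that, on every $T$-route that avoids $E$, the first point $x_i$ in
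$B_k$ satisfies $|g(x_i)-g(o)|\le\theta$. If $k=K$, this holds at all points
of the route.
\end{lemma}

\begin{proof}
Put $\ell=\lceil2\sqrt d\,\rceil$, so that $\ell^2\le9d$ and
$(\ell+1)\delta<r$. With $\xi$ uniform on $\Ball(0,\delta)$, define
\[
e(x)\;=\;\EE\big(g(x+\ell\xi)-g(x)\big)^2 .
\]
If $k<K$, let $\mathcal D$ be the set of points whose distance from
$B_0\cup\dots\cup B_{k-1}$ is at most $\delta$. If $k=K$, let
$\mathcal D=\R^d$.

\emph{Step 1 (the mean of $e$).}
Let $x\in\mathcal D$ with $e(x)>0$. Since $g$ is constant on $B_0$, the ball
$\Ball(x,r)$ is not contained in $B_0$, so (S) applies to it. Every
$y\in\Ball(x,\ell\delta)$ has $k(y)\le k$, because $(\ell+1)\delta<r$.
Therefore
\[
f(y)\;\ge\;\frac{p(y)}{2z_{k(y)}}\;\ge\;\frac{\bar p(x)}{4\Gamma}.
\]
It follows that $\bar p(x)\le4\Gamma\,\omega_d\delta^d\,\kappa(y,y')$
whenever $y,y'\in\Ball(x,\ell\delta)$ and $\|y-y'\|\le\delta$. Write
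$y_i=x+i\xi$. Telescoping and Cauchy--Schwarz give
\[
e(x)\,\bar p(x)\;\le\;4\Gamma\ell\sum_{i=0}^{\ell-1}\int_{\Ball(0,\delta)}
\big(g(y_{i+1})-g(y_i)\big)^2\kappa(y_i,y_{i+1})\,d\xi .
\]
This also holds when $e(x)=0$. By translation and \eqref{eq:dirichlet}, each
term of the sum integrates over $x\in\R^d$ to $2\En(g)$. Hence
$\int_{\mathcal D}e\,\bar p\le8\Gamma\ell^2\En(g)$.

\emph{Step 2 (the set).}
Let $E=\{x\in\mathcal D:e(x)>\theta^2/(8T^2)\}$. By \eqref{eq:flat} and
Markov's inequality, $R(E)\le64\Gamma\ell^2T^2\theta^{-2}\En(g)$, which is
at most the stated bound.

\emph{Step 3 (one step of a route).}
Let $x,x'\in\mathcal D\setminus E$ with $0<\|x-x'\|\le\delta$. Each line
parallel to $x-x'$ meets $\Ball(x,\ell\delta)\setminus\Ball(x',\ell\delta)$
in length at most $\delta$. So this difference occupies at most a fraction
$\omega_{d-1}/(\ell\omega_d)\le\sqrt d/\ell\le\frac12$ of the ball. Average
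the inequality
\[
(g(x)-g(x'))^2\;\le\;2(g(x)-g(y))^2+2(g(x')-g(y))^2
\]
over $y$ in the intersection of the two balls. This gives
$(g(x)-g(x'))^2\le4e(x)+4e(x')\le\theta^2/T^2$.

\emph{Step 4 (the whole route).}
The band index changes by at most one at each step of a route. So the route
has a first point in $B_k$, and all earlier points lie in bands of smaller
index. That point and its predecessors lie in $\mathcal D$. When $k=K$, all
points do. Sum Step 3 along the route, starting from $g(x_0)=g(o)$.
\end{proof}

\subsection{Known band volumes}

\begin{theorem}[training with known volumes]\label{thm:known}
Let $T<\infty$, $\beta>0$ and $0<\eps\le1$. Take $w_k=1/z_k$ for $k\ge1$,
and perform one run of mean length $N=2^{12}\,\Gamma dKT^2/(\eps\beta)$. For
every $\A$,
\[
\PP(\text{the run evaluates a point of }\A)\;\le\;24\,\Gamma KN\,R(\A).
\]
If $b_T\ge2\beta$, the run reaches $B_K$ with probability at least $1-\eps$.
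\end{theorem}

\begin{proof}
Here $\Lambda(w)=1$, and the run evaluates $2G$ points, with $G$ independent
of the chain. So Lemma~\ref{lem:ceiling} gives the first claim.

Let $h$ be the minimizer in Lemma~\ref{lem:endpoint} for $F=B_K$. It drops
from $1$ to $0$ along every route. So the set $E$ that
Lemma~\ref{lem:energy} provides for $g=h$, $k=K$ and $\theta=\frac12$ meets
every $T$-route, and $b_T\le2304\,\Gamma dT^2\En(h)$. The probability that
the run misses $B_K$ is therefore
\[
\frac{\int h\,dm}{\Phi_F(w)}\;\le\;\frac{K+1}{N\En(h)}\;\le\;
\frac{4608\,\Gamma dKT^2}{N\,b_T}\;\le\;\eps .\qedhere
\]
\end{proof}

\section{Unknown band volumes: learning the weights safely}\label{sec:main}

The volumes $z_k$ are normally unknown, and a band may consist mostly of
wells that no efficient method can find. So we do not try to estimate them.
We tune the weights by where the runs end, and we keep the chain safe during
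the tuning as well as after it.

\subsection{The flattening method}

The inputs are $\Gamma$, $\delta$, the levels, a finite length $T$, and
numbers $\beta\in(0,\frac12]$ and $\eps\in(0,1]$. Set
\[
N=\frac{2^{17}\,\Gamma dKT^2}{\eps^2\beta},\qquad
I=\Big\lceil2K\log_2\frac{32\,\Gamma^K}{\beta}\Big\rceil,\qquad
\eta=\frac1{8(K+1)},\qquad
n=\Big\lceil\frac1{\eta^2}\log\frac{I\,2^I}{\eps\eta^3}\Big\rceil .
\]
A \textbf{round} consists of $n$ independent runs of mean length $N$ with
the current weights. Let $\hat\pi_0$ be the fraction of these runs that end
at $o$, and for $j\ge1$ let $\hat\pi_j$ be the fraction that end in $B_j$.

Start with all weights equal to $1$, in stage $k=1$. While $k\le K$, perform
a \emph{tuning round}, choose $j\in\{1,\dots,K\}$ with $\hat\pi_j$ largest,
and take one action.
\begin{itemize}
\item \textbf{Double.} If $\hat\pi_j<2\hat\pi_0$, double $w_k$.
\item \textbf{Halve.} If $\hat\pi_j\ge2\hat\pi_0$ and $j<k$, halve $w_j$.
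\item \textbf{Advance.} If $\hat\pi_j\ge2\hat\pi_0$ and $j\ge k$, increase
$k$ by one.
\end{itemize}
When $k=K+1$, perform one final round and output its first endpoint that
lies in $B_K$. Call this point $Q_\out$. The method stops without output if
there is no such endpoint, or if $k\le K$ after $I$ tuning rounds.

The trajectory $Q_0,Q_1,\dots$ lists all evaluated points in order, and then
repeats $Q_\out$ forever. If there is no output, it ends in a state outside
$\R^d$. The expected number of loss evaluations is at most
\[
M\;:=\;2Nn(I+1)\;=\;
O\Big(\frac{\Gamma d\,K^7T^2}{\eps^2\beta}\,
\log^2\frac{\Gamma}{\eps\beta}\Big).
\]

\subsection{The main theorem}

\begin{theorem}[mass control for every region]\label{thm:main}
Assume \textup{(N)}, \textup{(S)} and $b_T\ge2\beta$. The flattening method
outputs a point of $B_K$ with probability at least $1-\eps$. For every
$\A\subseteq\R^d$,
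\begin{align}
\PP(Q_\out\in\A)&\;\le\;\frac{1+\eps}{a_T(\beta)}\;\mu(\A\mid B_K),
\label{eq:out}\\
\sup_{t\ge0}\PP(Q_t\in\A)&\;\le\;\frac{112\,\Gamma K}{b_T}\;R(\A),
\label{eq:time}\\
\PP(Q_t\in\A\text{ for some }t)&\;\le\;\frac{108\,\Gamma KM}{b_T}\;R(\A).
\label{eq:ever}
\end{align}
\end{theorem}

For $\beta\asymp b_T$, the right side of \eqref{eq:ever} is the bound
$R(\A)/b^2$ of the introduction.

\begin{proof}
Write $b=b_T$. For the current weights let $\Phi=\Phi_\emptyset(w)$, and let
$h$ be the minimizer in Lemma~\ref{lem:endpoint}. For $j\ge1$ define the
\emph{visible mass} of band $j$,
\begin{equation}\label{eq:visible}
V_j\;=\;w_j\int_{B_j}h\,d\mu\;\le\;w_jz_j .
\end{equation}
A run ends at $o$ with probability $\pi_0=1/\Phi$ and in $B_j$ with
probability $\pi_j=V_j/\Phi$. In particular $\Phi=1+\sum_jV_j$.

Both $m$ and $\kappa$ are nondecreasing in each weight, and at most double
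when a weight is doubled. By \eqref{eq:Phi}, the same is true of $\Phi$.

If $\Phi\le8K$, then $\En(h)\le8K/N$. In that case, whenever
Lemma~\ref{lem:energy} applies with $g=h$ and $\theta=\eps/4$, its
exceptional set satisfies
\begin{equation}\label{eq:Esmall}
R(E)\;\le\;576\cdot16\cdot8\;\frac{\Gamma dKT^2}{\eps^2N}\;\le\;\beta .
\end{equation}

\emph{Step 1 (accurate rounds).}
Let $\mathcal G$ be the event that $|\hat\pi_j-\pi_j|\le\eta$ for
$0\le j\le K$ in every tuning round. Hoeffding's inequality, applied
conditionally on the earlier rounds, gives
$\PP(\mathcal G^c)\le2(K+1)I\,e^{-2n\eta^2}$. Since
$ne^{-n\eta^2}\le\eta^{-2}$ and $e^{-n\eta^2}\le\eps\eta^3/(I2^I)$,
\begin{equation}\label{eq:bad}
n\,2^I\,\PP(\mathcal G^c)\;\le\;\eps/4 .
\end{equation}
In Steps 2 to 4 we work on $\mathcal G$.

\emph{Step 2 (what a round reveals).}
In a doubling round $1\le(2K+1)\hat\pi_0$, so $\hat\pi_0\ge4\eta$. Hence
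\begin{equation}\label{eq:quiet}
V_i\;=\;\frac{\pi_i}{\pi_0}\;\le\;\frac{2\hat\pi_0+\eta}{\hat\pi_0-\eta}
\;\le\;3\qquad(1\le i\le K).
\end{equation}
In any other round, the chosen $\hat\pi_j$ is the largest of $K+1$
frequencies, so $\hat\pi_j\ge8\eta$. Then $\pi_j\ge7\eta$ and
$\pi_j-\pi_0\ge\hat\pi_j/2-2\eta>0$. Hence
\begin{equation}\label{eq:loud}
w_jz_j\;\ge\;V_j\;>\;1 .
\end{equation}
The weights beyond the current stage $k$ still equal $1$, so this forces
$j\le k$.

\emph{Step 3 (invariants).}
We claim that at the start of every round, including the final round, for
which $k=K+1$,
\begin{equation}\label{eq:inv}
\Phi\le8K,\qquad w_jz_j\ge\tfrac12\ \ (0\le j<k),\qquad
\Lambda(w)\le16/b .
\end{equation}
Initially $\Phi\le2$ by \eqref{eq:visible}, and the other two statements are
clear. Halving does not increase $\Phi$ or $\Lambda$, and it preserves the
lower bounds by \eqref{eq:loud}. Advancing changes no weight, and
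\eqref{eq:loud} with $j=k$ supplies the new lower bound.

Consider a doubling round. By \eqref{eq:quiet}, $\Phi\le4K$ before the
doubling, so $\Phi\le8K$ after it. The lower bounds are unaffected. It
remains to show that $w_kz_k\le8/b$ before the doubling. This is clear if
$w_kz_k<\frac12$. Otherwise Lemma~\ref{lem:energy} applies at level $k$.
With its exceptional set $E$, the set
\[
E\;\cup\;\{x\in B_k:h(x)\ge\tfrac34\}
\]
meets every $T$-route, so its shell fraction is at least $b$. By
\eqref{eq:Esmall}, $\mu(h\ge\frac34\mid B_k)\ge b-\beta\ge b/2$. Together
with \eqref{eq:quiet} this gives
\[
3\;\ge\;V_k\;\ge\;\tfrac38\,b\,w_kz_k ,
\]
as required.

\emph{Step 4 (termination).}
The weight $w_k$ starts at $1$, is doubled only in stage $k$, and is halved
only in later stages. We have $z_k\ge\Gamma^{-K}/2$ and $b\ge2\beta$. So by
\eqref{eq:inv}, it is doubled at most $\log_2(16\Gamma^K/\beta)$ times and
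halved at most $\log_2(16/\beta)$ times. There are at most $K$ advances.
Thus stage $K+1$ is reached in fewer than $I$ rounds.

The last advance has $j=K$, so $\pi_K\ge7\eta$ for the final weights. The
event $\mathcal G$ is determined before the final round. The probability of
having no output is therefore at most
$\PP(\mathcal G^c)+e^{-7\eta n}\le\eps$.

\emph{Step 5 (the output).}
We may assume $\A\subseteq B_K$. Condition on the tuning rounds. On
$\mathcal G$, Lemma~\ref{lem:energy} applies to the final weights at level
$K$. Every $T$-route avoiding $E$ then ends in $\{h\ge1-\eps/4\}$. By
\eqref{eq:Esmall} and Definition~\ref{def:barrier},
\[
\int_{B_K}h\,d\mu\;\ge\;(1-\eps/4)\,a_T(\beta)\,z_K .
\]
By Lemma~\ref{lem:endpoint}, an endpoint conditioned to lie in $B_K$ has law
proportional to $h\,d\mu$ there. Since $h\le1$, the conditional probability
that $Q_\out\in\A$ is at most
$\mu(\A\mid B_K)/((1-\eps/4)\,a_T(\beta))$.

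Off $\mathcal G$ the weights are still at most $2^I$, and the law of each
endpoint is at most $m$. So the conditional probability is at most
$n2^I\mu(\A)$. Now \eqref{eq:bad}, $a_T(\beta)\le1$ and
$(1-\eps/4)^{-1}+\eps/4\le1+\eps$ give \eqref{eq:out}.

\emph{Step 6 (the trajectory).}
Let $\Lambda^*$ be the largest value of $\Lambda(w)$ in any round performed.
It is at most $16/b$ on $\mathcal G$, and at most $2^I$ always. By
\eqref{eq:bad},
\begin{equation}\label{eq:mean}
6\Gamma K\,\EE(1+\Lambda^*)\;\le\;108\,\Gamma K/b .
\end{equation}
Draw the lengths of all $n(I+1)$ possible runs in advance. Given these
lengths, the $t$-th evaluation, if it takes place, belongs to a fixed step
of a fixed run. The earlier rounds determine whether that run is performed,
and with which weights. Condition on them and on the lengths, and apply
Lemma~\ref{lem:ceiling}. By \eqref{eq:mean}, the $t$-th evaluation takes
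place and lies in $\A$ with probability at most $108\,\Gamma K R(\A)/b$. By
\eqref{eq:out} and \eqref{eq:ab}, $\PP(Q_\out\in\A)\le4R(\A)/b$. Adding the
two bounds gives \eqref{eq:time}.

Finally, given the earlier rounds, a round evaluates on average at most
$2Nn\cdot6\Gamma K(1+\Lambda(w))R(\A)$ points of $\A$. There are at most
$I+1$ rounds, and the output is an evaluated point. So \eqref{eq:mean} gives
\eqref{eq:ever}.
\end{proof}

\subsection{Comparison with every other process}

\begin{corollary}[universality]\label{cor:universal}
Suppose that some process $Q_0,\dots,Q_T$ traces a route with probability at
least $q>0$, with enrichment factor $C$ and output factor $C_\out$. Run the
flattening method with $\beta=\eps q/(2(T+1)C)$. It succeeds with
probability at least $1-\eps$, its enrichment factor is at most
$112\,\Gamma K(T+1)C/q$, and
\[
\PP(Q_\out\in\A)\;\le\;(1+3\eps)\,\frac{C_\out}{q}\;\mu(\A\mid B_K)
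\qquad\text{for every }\A .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:barrier} gives $b_T\ge2\beta$ and
$a_T(\beta)\ge(1-\eps/2)\,q/C_\out$. Apply Theorem~\ref{thm:main}, and note
that $(1+\eps)/(1-\eps/2)\le1+3\eps$.
\end{proof}

The case $q=C_\out=1$ is a statement about sampling. Suppose that some
random route, however hard to compute, ends with law
$\mu(\,\cdot\mid J\le v_K)$ and has polynomial length and enrichment factor.
Then the flattening method samples that law with polynomially many loss
evaluations, and its density ratio is at most $1+3\eps$ everywhere.

\begin{corollary}[when safe training is possible]\label{cor:dichotomy}
Consider a family of landscapes indexed by $d$ that satisfy \textup{(N)} and
\textup{(S)}, with $K$ and $\Gamma$ bounded by a polynomial in $d$. The
following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $1/b_\infty$ is polynomially bounded.
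\item[\textup{(b)}] Some process of polynomial length and polynomial
enrichment factor traces a route with probability at least $\frac12$.
\item[\textup{(c)}] For $\eps=\frac14$ and some polynomially bounded $T$ and
$1/\beta$, the flattening method succeeds with probability at least
$\frac34$, and for every $\A$ it ever enters $\A$ with probability at most
$\mathrm{poly}(d)\,R(\A)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given (a), take $T=\lceil2(K+1)/b_\infty\rceil$ and $\beta=b_\infty/4$.
Lemma~\ref{lem:length} gives $b_T\ge2\beta$, and Theorem~\ref{thm:main}
gives (c).

Given (c), stop the trajectory at time $\lceil4M\rceil$. By Markov's
inequality, with probability at least $\frac12$ it has by then settled at an
output. The run that produced the output traces a route from its last
reinitialization. This gives (b).

Finally, (b) implies (a) by Proposition~\ref{prop:barrier} and
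$b_\infty\ge b_T$.
\end{proof}

\section{Sharpness and worked examples: two doors, a funnel and a quadratic}
\label{sec:examples}

\subsection{Two doors: the square is necessary}

Theorem~\ref{thm:known} avoids regions of shell fraction well below $b$,
while Theorem~\ref{thm:main} needs a shell fraction well below $b^2$. The
following pair of landscapes shows that this gap is real. Each has a door
leading to the target. In the other landscape the same location is a dead
end inside a much larger band, and one has to look in order to tell which is
which.

\begin{theorem}[the cost of unknown volumes]\label{thm:lower}
For every integer $L\ge2$ there are two Lipschitz losses $J_1,J_2$ on
$\R^2$, with the same initialization, levels and step size, and two regions
$\A_1,\A_2$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] Both losses satisfy \textup{(N)} and \textup{(S)} with
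$K=6L$ and $\Gamma=O(L)$. For $T=48K^2$, both have
$L^{-3}2^{-L}\lesssim b_T\le b_\infty\lesssim2^{-L}$.
\item[\textup{(ii)}] The shell fraction of $\A_i$ for the loss $J_i$ is
$O(L\,4^{-L})$.
\item[\textup{(iii)}] Let a randomized method learn about the loss only by
evaluating it, and any derivatives, at points of its choice. Suppose that on
each loss it evaluates a point of $B_K$ with probability at least $q$. Then
for some $i$, when run on $J_i$, it evaluates a point of $\A_i$ with
probability at least $q/2$.
\end{enumerate}
\end{theorem}

The method in (iii) may know both candidate losses, take steps of any size,
and run for any length of time. In particular, for fixed $\tau>0$, no method
that succeeds with constant probability obeys a bound
$\mathrm{poly}(d,K,\Gamma,T)\,b_T^{-2+\tau}R(\A)$ on the probability of ever
entering $\A$.

\begin{proof}
\emph{Step 1 (construction).}
Use coordinates $(x,y)$, and let $p\propto2^{-|x|-|y|}$. Then
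$\mu(x\ge s)=2^{-s-1}$ for $s\ge0$. We set $J_i=K-D_i$ and $v_k=K-k$, so
that $B_k=\{k\le D_i<k+1\}$ for $0<k<K$. Define
\[
D_0=\min(x_+,K-1),\qquad
\phi_c=\min(x-c,\ c+1-x,\ y-L),\qquad \psi=-x-2L,
\]
\[
D_H=\min\big(3L\psi,\ 3L+\tfrac12(\psi-1),\ K-1\big),
\]
\[
D_1=\max\big(D_0,\ 3L+4K\phi_{3L}\big),\qquad
D_2=\max\big(D_0,\ 5L+4K\phi_{5L},\ D_H\big).
\]
The function $D_0$ is a slope that stops short of the target. The
\emph{door} at depth $c$ is $U_c=\{\phi_c\ge0\}=[c,c+1]\times[L,\infty)$,
and the \emph{hidden well} is $H=\{\psi\ge0\}$. Below, $c=3L$ for the first
landscape and $c=5L$ for the second.

Outside $U_c$ we have $c+4K\phi_c\le\min(c,x)\le D_0$. Outside $H$ we have
$D_H\le0$. Hence $D_1=D_0$ outside $U_{3L}$, and $D_2=D_0$ outside
$U_{5L}\cup H$. In each landscape $B_K\subseteq U_c$.

\emph{Step 2 (band volumes).}
The slope contributes mass $\asymp2^{-k}$ to band $k$ for $k<K$, and
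$z_0\ge\frac34-\mu(H)\ge\frac12$. For $0\le s\le\frac12$,
\[
\mu(\phi_c\ge s)\;=\;2^{-c-L-2}\big(4^{-s}-\tfrac12\big).
\]
So the door contributes $\asymp2^{-c-L}/L$ to each band $k$ with $c<k<K$,
and $\asymp2^{-c-L}$ to $B_K$. Also $\mu(\psi\ge s)=2^{-2L-s-1}$ for
$s\ge0$. So the well contributes $\asymp4^{-L}/L$ to each band
$1\le k<3L$, and $\asymp4^{-L-(k-3L)}$ to each band $3L\le k<K$. In
landscape $i$ we thus have $\zeta^{(i)}_k/L\lesssim z_k\lesssim\zeta^{(i)}_k$
for $0\le k\le K$, where
\begin{equation}\label{eq:zeta}
\zeta^{(1)}_k=2^{-\min(k,4L)},\qquad
\zeta^{(2)}_k=\max\big(2^{-k},\ 4^{-L-(k-3L)_+}\big).
\end{equation}
This gives (N) with $\Gamma=O(L)$. The losses are $4K$-Lipschitz and
$\log p$ is $1$-Lipschitz, so (S) holds with $\delta=1/(48K)$.

\emph{Step 3 (the barrier).}
Choose a uniform point of $[\frac14,\frac34]^2\subseteq B_0$. In steps of
length $\delta$, move it right by $c$ and then up by $L$. It ends where
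$\phi_c\ge\frac14$, which is inside $B_K$. Since $c+L\le K$, this is a
random $T$-route. Each of its points has Lebesgue density at most $4$.

On the first leg the band is $k=\lfloor x\rfloor\le c$. There
$p\gtrsim2^{-k}$, and $z_k\lesssim2^{L-k}$ by \eqref{eq:zeta}. On the second
leg the band is some $k\ge c$. There $p\gtrsim2^{-c-L}$ and
$z_k\lesssim2^{-c}$. So $\bar p\gtrsim2^{-L}$ along the whole route. By
\eqref{eq:flat} its enrichment factor is $O(K2^L)$, and
Proposition~\ref{prop:barrier} gives $b_T\gtrsim L^{-3}2^{-L}$.

Conversely, every route enters $U_c$, and first does so in
$\{0\le\phi_c\le\delta\}$. Up to a null set this lies in $B_c$. It has mass
$O(2^{-c-L})$, while $z_c\gtrsim2^{-c}$. So $b_\infty\lesssim2^{-L}$.

\emph{Step 4 (the regions).}
Let $\A_1=U_{5L}\cup H$ and $\A_2=U_{3L}$. For $J_1$, the set $H$ lies in
$B_0$ and has mass $O(4^{-L})$. Up to a null set $U_{5L}$ lies in $B_{5L}$,
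and it has mass $O(2^{-6L})$, while $z_{5L}\gtrsim2^{-4L}/L$. For $J_2$, up
to a null set $U_{3L}$ lies in $B_{3L}$, and it has mass $O(2^{-4L})$, while
$z_{3L}\gtrsim2^{-2L}/L$. This proves (ii).

\emph{Step 5 (coupling).}
The two losses agree outside the closed set $\A_1\cup\A_2$. Run the method
on both with the same randomness. The evaluated points agree up to and
including the first one in $\A_1\cup\A_2$. Such a point exists with
probability at least $q$, since the target of $J_1$ lies in $\A_2$. For some
$i$ it lies in $\A_i$ with probability at least $q/2$. This holds for both
losses, and in particular for $J_i$.
\end{proof}

\subsection{A convex funnel in an arbitrary landscape}

The barrier is large as soon as one convex funnel holds a fair share of each
sublevel set. The remainder of the landscape may consist of traps. Write
$S_k=\{J\le v_k\}$ and $S_0=\R^d$.

\begin{proposition}[one funnel suffices]\label{prop:funnel}
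Let $p$ be log-concave. Let
$\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_K$ be convex sets,
where $\Omega_0$ has diameter $\Delta<\infty$ and $\mu(\Omega_0)\ge\frac34$.
Suppose that $\Omega_k\subseteq S_k$ and $\mu(\Omega_k)\ge\alpha\,\mu(S_k)$
for $k\ge1$, with $\alpha>0$. Then there is a random route of length
$T=K\lceil\Delta/\delta\rceil$ with enrichment factor $4\Gamma/\alpha$ and
output factor $1/\alpha$. In particular $b_T\ge\alpha/(4\Gamma(T+1))$, and
Corollary~\ref{cor:universal} applies with $q=1$.
\end{proposition}

\begin{proof}
We use the following fact from \cite{McC97}. Let $\mathsf T$ be the
quadratic optimal transport map between compactly supported densities $\rho$
and $\rho'$. If $X\sim\rho$ and $0\le s\le1$, then $(1-s)X+s\mathsf T(X)$
has a density, whose value at $(1-s)x+s\mathsf T(x)$ is at most
$\rho(x)^{1-s}\rho'(\mathsf T(x))^s$ for $\rho$-almost every $x$. If
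$\rho,\rho'\le\lambda p$, then by log-concavity this density is also at most
$\lambda p$.

Let $\rho_0$ be the density of $\mu(\,\cdot\mid\Omega_0\cap B_0)$, which is
at most $4p$. For $k\ge1$ let $\rho_k$ be the density of
$\mu(\,\cdot\mid\Omega_k)$. By (N), $\mu(S_k)\le2\Gamma\mu(S_{k+1})$. So
$\rho_k$ and $\rho_{k+1}$ are both at most $4\Gamma p/(\alpha\mu(S_k))$.

Start from $\rho_0$, and move successively along the optimal segments from
$\rho_k$ to $\rho_{k+1}$, using $\lceil\Delta/\delta\rceil$ equal steps for
each. The $k$-th segment stays in $\Omega_k\subseteq S_k$. Each of its
points therefore lies in $\A$ with probability at most
$(4\Gamma/\alpha)\,\mu(\A\mid S_k)\le(4\Gamma/\alpha)\,R(\A)$. The last
point has law at most $\alpha^{-1}\mu(\,\cdot\mid B_K)$.
\end{proof}

For a convex loss with bounded sublevel sets one can take $\Omega_k=S_k$ for
$k\ge1$, and $\alpha=1$.

\subsection{Langevin dynamics on a quadratic}

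We end with an anisotropic Ornstein--Uhlenbeck process of the kind
considered in \cite[Sec.~7]{Obe26}, where an exponential upper bound on the
angular amplification is given. Let $d$ be even, split $Q=(Q',Q'')$ into
halves, and take
\[
\mu=N(0,\mathrm{Id}),\qquad J(Q)=\tfrac12\|Q'\|^2+\|Q''\|^2 .
\]

\begin{proposition}[exponential enrichment]\label{prop:langevin}
Let $dQ_t=-(\nabla J(Q_t)+\gamma Q_t)\,dt+\sigma\,dW_t$ with $Q_0\sim\mu$,
for fixed $\sigma>0$ and $\gamma\ge0$. There are $t,c_0>0$ such that, for
all large even $d$, some region $\A$ has $\PP(Q_t\in\A)\ge\frac12$ and
$R(\A)\le e^{-c_0d}$ for every choice of levels.
\end{proposition}

\begin{proof}
Let $u=2\|Q'\|^2/d$ and $v=2\|Q''\|^2/d$. At time $t$, as $d\to\infty$, the
pair $(u,v)$ converges in probability to $(s_1(t),s_2(t))$, where
\[
s_i(t)=\bar s_i+(1-\bar s_i)\,e^{-2(i+\gamma)t},\qquad
\bar s_i=\frac{\sigma^2}{2(i+\gamma)} .
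\]
As $t\to\infty$, the quantity $2/s_1-1/s_2$ tends to $2\gamma/\sigma^2$. If
this limit is $1$, then $\bar s_1<1$, and the difference from the limit is
asymptotic to a nonzero multiple of $e^{-2(1+\gamma)t}$. In either case we
can fix $t$ with $2/s_1-1/s_2\ne1$.

Under $\mu$, conditioning on $J$ fixes $u+2v$. Along such a line the
conditional density of $u$ is proportional to $(uv)^{d/4-1}e^{-du/8}$. Its
logarithmic derivative is
\[
\Big(\frac d4-1\Big)\Big(\frac1u-\frac1{2v}\Big)-\frac d8 .
\]
There are $\rho,c_1>0$ such that, for large $d$, this has constant sign and
absolute value at least $c_1d$ on the square of half-side $2\rho$ about
$(s_1,s_2)$. Let $\A$ be the set where $(u,v)$ lies in the concentric square
of half-side $\rho$. Shifting $u$ by $\rho$ along the line, in the direction
of increase, multiplies the density on $\A$ by at least $e^{c_1\rho d}$.
Hence $\mu(\A\mid J)\le e^{-c_1\rho d}$. Averaging over a band bounds
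$R(\A)$, while $\PP(Q_t\in\A)\to1$.
\end{proof}

This swelling comes from the dynamics and not from the landscape. Choose
$K=d$ levels with $\mu(S_k)=2^{-k}$, so that $\Gamma=2$ and $v_k\asymp d$.
By scaling, $\mu(J\le\lambda^2v)\ge\lambda^d\mu(J\le v)$ for
$0<\lambda\le1$, which gives $\sqrt{v_k}-\sqrt{v_{k+1}}\gtrsim d^{-1/2}$.
Since $\sqrt J$ is $1$-Lipschitz and $S_1$ lies in a ball of radius
$O(\sqrt d)$ about the origin, (S) holds with $\delta\asymp1/d$. By
Proposition~\ref{prop:funnel} and Theorem~\ref{thm:main}, the flattening
method reaches $B_K$ with polynomially many evaluations, and it ever enters
the same region $\A$ with probability at most $\mathrm{poly}(d)\,e^{-c_0d}$.

\section{Summary}\label{sec:summary}

A set that blocks every route to low loss cannot be avoided by small-step
training, however rare it is within its loss bands
(Proposition~\ref{prop:barrier}). Up to polynomial factors this is the only
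obstruction. When no such set is very rare, a reweighted Metropolis chain
reaches low loss and satisfies $\PP(Q_t\in\A)\le C\,R(\A)$ for all regions
and all times, with $C=112\,\Gamma K/b$ (Theorem~\ref{thm:main}). Its final
model is, up to a factor $1+\eps$, as safe as that of any random route of
polynomial length and enrichment factor (Corollary~\ref{cor:universal}).

For the whole trajectory, the rarity that can be exploited depends on what
the designer knows. With the band volumes in hand, regions of shell fraction
well below $b$ are avoided (Theorem~\ref{thm:known}). Without them the
threshold is $b^2$, and no method improves on it in general
(Theorem~\ref{thm:lower}).

\end{document}
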